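# The Reliability of Machines That Prove Their Own Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Kang require two things of a machine that learns a true probability. Its estimate must converge to that probability, and it must derive its own convergence from mathematical axioms and the recorded data. We ask with what probability both can be guaranteed over a domain of processes, and how this depends on the axioms. For every domain of stationary ergodic processes, we prove that the best guarantee over all true axiom systems is zero or a unit fraction $1/m$. The same holds inside each single system if the derivation must precede the data. Any such guarantee above $1/2$ can therefore be brought arbitrarily close to $1$, on one sample path and without mixing. The reason is a new ergodic theorem: if an estimator converges on every path, then another such estimator finds the expectation of its limit with probability $1-\delta$ under every ergodic process. The fraction depends on the axioms. For an i.i.d. source of trees, it rises from $1/m$ to $1$ when Kruskal's theorem becomes available. If the derivation may wait for the data, the law of unit fractions fails inside every fixed system. Every rational between $1/2$ and $1$ then occurs, and the obstacle to improvement is Gödel's second incompleteness theorem.

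## 1 Introduction

Learning a probability, on the account of Kim and Kang (2026), has two conditions. The *Truth Condition* says that the estimate tends to the true probability. The *Assurance Condition* says that the machine proves its own convergence in a formal system containing mathematical axioms and a finite record of observations. The system contains no assumption about how the observations are generated. Kim and Kang treat the axioms as a parameter, and they offer one domain, a finite corpus, in which both conditions are to hold.

Whether the two conditions hold depends on the sample path, so together they define an event. We ask how probable a machine can make that event. We call the best probability that can be guaranteed throughout a domain its *reliability*.

The question has content because the conditions pull against each other. A derivation from a finite record covers every continuation of that record, including those that no process in the domain would produce. So the machine must be prepared to stop following the data, and it may stop on a path where it should have continued.

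One would like to reduce this risk by repetition. On i.i.d. data, the machine can split the record, run several copies of itself, and take a vote. On ergodic data the copies may all err together, and no fixed number of them suffices. If the machine keeps adding copies, the vote may oscillate forever on some path, and assurance is lost. Our main theorem overcomes this difficulty.

One point should be clear from the start. Ergodicity is used only by us, to evaluate the machine. It is never a premise of the machine's derivation.

**Contributions.** There are four.

1. *An ergodic theorem that preserves assurance* (Section 3)

From an estimator that converges on every path we construct another, whose limit is the expectation of the first limit with probability at least $1-\delta$ under every ergodic process (Theorem 1). The closest earlier results are the universal bounds on fluctuations of ergodic averages (Bishop, 1966; Jones et al., 1998; Hochman, 2009; Neri and Powell, 2025). They give this conclusion for a function of finitely many observations, and we use that case. In our generality no universal bound on fluctuations exists (Remark 1).

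2. *The law of unit fractions* (Section 3)

The best reliability of an ergodic domain is one of $1,1/2,1/3,\dots$ or $0$ (Theorem 2). The model for this law is the hierarchy of Pitt (1989) for identifying recursive functions in the limit. There the randomness belongs to the learner, which can simulate all of its own coin tosses. Here the data are random, only one dependent path is seen, and convergence must remain provable.

3. *A Gödelian limit on amplification* (Section 4)

If a machine obtains its proof only after seeing data, we improve it in a system that asserts the soundness of the original one. Theorem 3 shows that the original system does not suffice.

4. *A statistical problem whose reliability is set by the axioms* (Section 5)

For i.i.d. trees, no machine in a system of ordinal below the small Veblen ordinal guarantees more than guessing, while Kruskal's theorem gives success with probability one (Theorem 4). The background is the study of learners that converge on every input (Osherson et al., 1986), of ordinal bounds on mind changes (Freivalds and Smith, 1993), and of provable limits (Arai, 2010). Closest is de Brecht and Yamamoto (2006), who connect mind changes with well-quasi-orders and proof theory. We determine the exact probability of success, over all randomized learners and all proofs that use the record.

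## 2 Machine Learning with Assurance

This section fixes the data, the machine and the formal system, and then defines reliability. We take the framework from Kim and Kang, but we use none of their theorems.

**The data.** A *path* is a sequence $x=(x_0,x_1,\dots)$. Each entry consists of an observation $o_i\in\mathbb N$ and a coin toss that the machine may use. A *record* is a finite initial segment $x|t=(x_0,\dots,x_{t-1})$. The shift $S$ deletes the first entry of a path or record.

A *process* is a probability measure on paths under which the coins are fair, independent, and independent of the observations. We call it *ergodic* if the observations are stationary and ergodic. The whole process is then ergodic for $S$, since the coins are mixing.

A *domain* $\mathcal D$ is a nonempty set of processes with a target $\alpha(P)\in[0,1]$ for each. It is ergodic, or i.i.d., if all its processes are. The target may be the probability of an observation. It may also be the probability of an unrecorded event, since the record need not contain all the facts. Every assignment of targets arises in the second way, by adjoining an event that occurs independently at each time with probability $\alpha(P)$.

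**The machine.** A *learner* is a primitive recursive function $L$ from records to rationals in $[0,1]$. A slower algorithm is accommodated by repeating its latest output. We write $L_t(x)=L(x|t)$, and $L_\infty(x)$ for the limit when it exists.

**The system.** A *system* $T$ is a true, recursively axiomatized theory of second-order arithmetic containing $\mathsf{ACA}_0$, the standard conservative extension of Peano arithmetic (Simpson, 2009). We take its axioms to be primitive recursive, as we may. A new constant $X$ names the path, and
$$\mathcal S_t(x):=T\cup\{X_i=x_i: i<t\}.$$
Convergence is the formula
$$\mathrm{Conv}_L(X):\qquad \forall k\,\exists N\,\forall t,t'\ge N\quad |L_t(X)-L_{t'}(X)|\le 2^{-k}.$$

**Definition 1 (Assurance).** A learner $L$ is **assured on** $x$ if $\mathcal S_t(x)\vdash\mathrm{Conv}_L(X)$ for some $t$. It is **assured outright** if this holds with $t=0$.

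The constant $X$ does not occur in $T$. So assurance from a record amounts to a proof in $T$ that $L$ converges on every path extending that record.

**Definition 2 (Reliability).** The **reliability** of $\mathcal D$ in $T$ is
$$\kappa_T(\mathcal D)=\sup_L\ \inf_{P\in\mathcal D}\ P\{x: L_t(x)\to\alpha(P)\text{ and $L$ is assured on }x\}.$$
The **outright reliability** $\kappa^0_T(\mathcal D)$ is the same supremum over learners that are assured outright.

Definition 1 differs from formula (1) of Kim and Kang in one respect. Their formula names a program for the limit, and ours does not. The first part of the next proposition gives our reason. The second shows that some risk of error remains unavoidable.

**Proposition 1.** *Let the observations be i.i.d. bits whose bias, a rational in $(0,1)$, is the target. In every system:*

1. *if assurance required a derivation of convergence to a named program for the target, the reliability would be $0$;*
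2. *no learner is both correct and assured with probability one under two different biases.*

Under Definition 1 this domain has reliability $1$, as Theorem 1 will show.

The two kinds of assurance are linked by reflection. Let $\mathrm{RFN}(T)$ say that every $\Pi^1_1$ sentence provable in $T$ is true. Then $T^+:=\mathsf{ACA}_0+\mathrm{RFN}(T)$ is again a system.

**Proposition 2.** *For every system and every domain, $\kappa^0_T(\mathcal D)\le\kappa_T(\mathcal D)\le\kappa^0_{T^+}(\mathcal D)$.*

All proofs are in Appendix A.

## 3 Assured Learning on Ergodic Data

We now show that a machine can learn the distribution of another machine's limit without losing assurance. We first state the theorem, and then discuss its mechanism (Section 3.1) and its consequence for reliability (Section 3.2).

**Theorem 1 (Assured Ergodic Theorem).** *Let $L$ be a learner, let $\delta>0$, and let $\psi:[0,1]\to[0,1]$ be continuous and piecewise linear with finitely many rational vertices. There is a learner $M$ with the following properties.*

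1. *$\mathsf{ACA}_0$ proves that if $L$ converges on every path, then so does $M$.*
2. *If $L$ converges on every path, then for every ergodic process $P$,*
$$P\Big\{x: M_\infty(x)=\int_0^1\psi\big(P(L_\infty>s)\big)\,ds\Big\}\ge1-\delta .$$

In words: when $\psi$ is the identity, $M$ converges whatever the data are, and with probability at least $1-\delta$ its limit is exactly $\int L_\infty\,dP$. Other choices of $\psi$ give averages of quantiles. The proof that $M$ converges needs no axioms beyond those used for $L$.

### 3.1 The mechanism: two copies from one path

The machine can run $L$ on every shift of its path. What it cannot see is when these runs have settled. Let $\tau$ be the last time that $L$ makes a substantial revision. We need a number that exceeds $\tau$ on most paths, and we must revise that number only finitely often on every path.

With independent paths, the maximum of several copies of $\tau$ would do. We construct from one path a new last-revision time $\tau'$ with
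$$P(\tau'\le N)\le P(\tau\le N)\,\big(P(\tau\le N)+\eta\big)$$
for every $N$ and every ergodic $P$. Thus $\tau'$ is nearly as good as the maximum of two independent copies.

The construction is as follows. A run whose own time is $k$ looks for a stretch of the path in which runs with time $k$ are not overrepresented. It then adopts the largest time in that stretch. The search only has to lower a running minimum, so it settles on every path.

### 3.2 The unit fractions: why nothing lies between 1/2 and 1

**Theorem 2 (Law of Unit Fractions).** *For every system $T$ and every ergodic domain $\mathcal D$,*
$$\kappa^0_T(\mathcal D)\in\{1,\tfrac12,\tfrac13,\dots\}\cup\{0\}.$$
*Consequently $\kappa_T(\mathcal D)>1/(m+1)$ implies $\kappa^0_{T^+}(\mathcal D)\ge1/m$, and $\sup_T\kappa_T(\mathcal D)$ lies in the same set. Each value in the set is the reliability of some i.i.d. domain in all systems.*

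The idea is that a value taken with probability above $1/(m+1)$ must be one of $m$ fixed quantiles. Theorem 1 learns each of them, and the machine chooses among them at random.

## 4 Beyond Outright Assurance: The Gödelian Limit on Amplification

When assurance depends on the record, Theorem 2 passes from $T$ to $T^+$. One might expect a better proof to remain inside $T$. No proof can.

**Theorem 3.** *For every system $T$ and every rational $c\in(1/2,1)$, there is an ergodic domain $\mathcal D$ with*
$$\kappa_T(\mathcal D)=c\qquad\text{and}\qquad\kappa^0_{T^+}(\mathcal D)=1 .$$

The source in this domain may be silent for a long time, or forever. When it speaks, it presents one of infinitely many problems. The system proves convergence for each problem separately, but it cannot do so for all of them at once.

A machine that waits for speech is never assured if the source stays silent. A machine that becomes assured during the silence cannot guarantee more than guessing afterwards. Otherwise a true extension of $T$ would prove its own consistency. The number $c$ is the best balance between these two failures.

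## 5 Bounding Reliability by the Axioms: A Case Study in Parse Trees

The domain of Theorem 3 is built from $T$ itself. We now give a domain whose definition makes no reference to logic.

Let the positive integers code the finite rooted trees up to isomorphism. One may think of them as shapes of parsed sentences. A tree *embeds* in another if there is an injection between their vertex sets that preserves nearest common ancestors. Kruskal's theorem says that in every infinite sequence of trees, some tree embeds in a later one (Kruskal, 1960). Hence every set of trees has finitely many minimal members.

**Definition 3 (Tree Domain).** For $m\ge2$, the domain $\mathcal K_m$ consists of all i.i.d. sources of trees. If the support of a source has $n$ minimal members, its target is $(n\bmod m)/m$.

The Truth Condition alone is easy to meet here, by counting the minimal trees in the record. Assurance depends on the *proof-theoretic ordinal* $|T|$, the supremum of the types of the primitive recursive orders that $T$ proves well-founded. Let $\vartheta\Omega^\omega$ denote the small Veblen ordinal.

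**Theorem 4.** *Let $T$ be a system and let $m\ge2$.*

1. *If $T$ proves Kruskal's theorem, one learner is assured outright and correct with probability one throughout $\mathcal K_m$.*
2. *If $|T|<\vartheta\Omega^\omega$, then $\kappa_T(\mathcal K_m)=\kappa_T^0(\mathcal K_m)=1/m$.*

In words: below the threshold, no assured machine guarantees more than one that ignores the observations. The second part applies to $\mathsf{ACA}_0$ and $\mathsf{ATR}_0$, whose ordinals are $\varepsilon_0$ and $\Gamma_0$. The first applies to $\Pi^1_1\text{-}\mathsf{CA}_0$.

## 6 Conclusion

We have determined the possible values of the best guarantee that truth and assurance admit together on ergodic data. They are the unit fractions and zero. The reason is that ergodic averaging can preserve provable convergence, even when the quantity being averaged is itself only a limit.

The axioms enter twice. They decide which fraction a domain receives, as the tree domain shows. They also decide whether proofs obtained from separate records can be combined, and no system can always combine its own.

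## References

Ambainis, A. (2005). Probabilistic and team PFIN-type learning: general properties. arXiv:cs/0504001.

Arai, T. (2010). Provably $\Delta^0_2$ and weakly descending chains. arXiv:1005.1989.

Avigad, J., Dean, E., and Rute, J. (2012). Algorithmic randomness, reverse mathematics, and the dominated convergence theorem. *Ann. Pure Appl. Logic* 163.

Bishop, E. (1966). An upcrossing inequality with applications. *Michigan Math. J.* 13, 1–13.

de Brecht, M., and Yamamoto, A. (2006). Mind change complexity of inferring unbounded unions of pattern languages from positive data. *Algorithmic Learning Theory*.

Freivalds, R., and Smith, C. (1993). On the role of procrastination in machine learning. *Inform. and Comput.* 107, 237–271.

Hochman, M. (2009). Upcrossing inequalities for stationary sequences and applications. *Ann. Probab.* 37, 2135–2149.

Jones, R., Kaufman, R., Rosenblatt, J., and Wierdl, M. (1998). Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems* 18, 889–935.

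Katznelson, Y., and Weiss, B. (1982). A simple proof of some ergodic theorems. *Israel J. Math.* 42, 291–296.

Kim, J., and Kang, J. (2026). Machine learning beyond statistical consistency for hybrid AI. arXiv:2611.01914.

Kruskal, J. (1960). Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Trans. Amer. Math. Soc.* 95, 210–225.

Neri, M. (2025). The pointwise ergodic theorem on finitely additive spaces. arXiv:2511.01676.

Neri, M., and Powell, T. (2025). On quantitative convergence for stochastic processes: crossings, fluctuations and martingales. *Trans. Amer. Math. Soc. Ser. B* 12, 974–1019.

Osherson, D., Stob, M., and Weinstein, S. (1986). *Systems That Learn*. MIT Press.

Pitt, L. (1989). Probabilistic inductive inference. *J. ACM* 36, 383–433.

Rathjen, M., and Weiermann, A. (1993). Proof-theoretic investigations on Kruskal's theorem. *Ann. Pure Appl. Logic* 60, 49–88.

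Simpson, S. (2009). *Subsystems of Second Order Arithmetic*, 2nd ed. Cambridge University Press.

Walsh, J. (2022). Characterizations of ordinal analysis. arXiv:2209.09765.

## Appendix A. Technical Proofs

### Proof of Proposition 1

(1) Let $P_\alpha$ be the process of bias $\alpha$. Let $O_\alpha$ be the set of paths on which some record yields a derivation that $L$ converges to $\alpha$, named by any of its programs. These sets are open, and they are disjoint because $T$ is true.

Suppose $P_\alpha(O_\alpha)>c>0$ for all rational $\alpha\in(0,1)$. Each map $\beta\mapsto P_\beta(O_\alpha)$ is lower semicontinuous. So we can choose distinct $\alpha_1,\alpha_2,\dots$, each so near its predecessor that $P_{\alpha_n}(O_{\alpha_i})>c$ for all $i\le n$. This is impossible for $n>1/c$.

(2) Such a learner converges on all extensions of some record with binary observations. On the Cantor space of extensions with binary observations, $L_\infty$ is a pointwise limit of continuous functions. By Baire's theorem it has a point of continuity. But every cylinder has positive probability under both biases, so $L_\infty$ takes both values in every cylinder. ∎

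### Proof of Proposition 2

The first inequality is immediate. For the second, put $L'(\sigma)=L(\sigma)$ if some number at most $|\sigma|$ codes a $T$-proof that $L$ converges on all extensions of some specified prefix of $\sigma$. Otherwise put $L'(\sigma)=0$.

Argue in $T^+$. If no such proof appears along a path, $L'$ is constant there. If one appears, its conclusion is true by reflection, and $L'$ eventually agrees with $L$. So $L'$ is assured outright in $T^+$. It has the same limit as $L$ wherever $L$ is assured in $T$. ∎

### Proof of Theorem 1

A function $g$ on records *settles* on $x$ if $g(x|t)$ is eventually constant. We then write $g(x)$ for its final value.

An *alarm* is a primitive recursive set $A$ of records containing the empty record. It *rings* at time $t$ on $x$ if $x|t\in A$. Let $\tau(\sigma)$ be the length of the longest prefix of $\sigma$ in $A$. The alarm is *finite* if $\tau$ settles on every path, and $\tau(x)$ is then its last ringing time.

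To *track* a sequence within $\epsilon$ is to hold its first term, and to replace the held value by the current term whenever the two differ by more than $\epsilon$.

We assume that $L$ converges on every path, and we let $P$ be any ergodic process. No construction depends on $P$.

**Step 1. Two copies from one path.** Given a finite alarm $A$ and a rational $\eta>0$, we construct a finite alarm $A'$ such that, for all $N$,
$$P(\tau'\le N)\le P(\tau\le N)\big(P(\tau\le N)+\eta\big).\tag{1}$$

Call a record $\sigma$ *$k$-viable* if $|\sigma|<k$ or $\tau(\sigma)=k$. Prefixes of $k$-viable records are $k$-viable. Moreover, $\tau(x)=k$ exactly when every prefix of $x$ is $k$-viable.

For $n\ge1$, let $v_k(x|n)$ be the fraction of $i<n$ for which $(x_i,\dots,x_{n-1})$ is $k$-viable. Then
$$\#\{i<n:\tau(S^ix)=k\}\le n\,v_k(x|n).\tag{2}$$
For each $\ell$ we also have
$$v_k(x|n)\le\frac1n\#\{i<n:(S^ix)|\ell\text{ is $k$-viable}\}+\frac\ell n .$$
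Apply Birkhoff's theorem and then let $\ell\to\infty$. This gives $\inf_n v_k(x|n)\le P(\tau=k)$ almost surely.

Put $\eta_k=\eta2^{-k-1}$. For nonempty $\sigma$, let $n_k(\sigma)$ be the least $n\in[1,|\sigma|]$ that minimizes $\lfloor v_k(\sigma|n)/\eta_k\rfloor$. Each change of $n_k$ lowers a nonnegative integer, so $n_k$ settles on every path. Almost surely,
$$v_k\big(x|n_k(x)\big)\le P(\tau=k)+\eta_k.\tag{3}$$

Define $g$ to be $0$ on the empty record, and otherwise
$$g(\sigma)=\max\{\tau(S^i\sigma): i<n_{\tau(\sigma)}(\sigma)\}.$$
Along any path, $\tau$ settles on some $k$, then $n_k$ settles, and then the finitely many terms of the maximum settle. So $g$ settles, and $g(x)\ge\tau(x)$.

We bound its distribution by a covering argument of the kind used by Katznelson and Weiss (1982). Fix $k\le N$ and $\ell$, and put
$$G=\{x:\tau(x)=k,\ g(x)\le N,\ n_k(x)\le\ell\}.$$
Take a path all of whose shifts satisfy (3), as almost every path does. Fix $H$. Choose the first $i<H$ with $S^ix\in G$ and mark the block $[i,\,i+n_k(S^ix))$. Choose the first such $i$ beyond that block, and continue.

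The marked blocks are disjoint, lie in $[0,H+\ell)$, and cover all visits to $G$ before $H$. By (2) and (3), visits to $G$ occupy at most a fraction $P(\tau=k)+\eta_k$ of each block. By the definition of $g$, every position $j$ in a marked block has $\tau(S^jx)\le N$. Hence
$$\#\{i<H:S^ix\in G\}\le\big(P(\tau=k)+\eta_k\big)\,\#\{j<H+\ell:\tau(S^jx)\le N\}.$$
Integrate, divide by $H$, and let first $H$ and then $\ell$ tend to infinity. We obtain
$$P(\tau=k,\ g\le N)\le\big(P(\tau=k)+\eta_k\big)P(\tau\le N).$$
Summing over $k\le N$ gives (1) with $g$ in place of $\tau'$.

Finally, let $A'$ ring at $\sigma$ if $|\sigma|\le g(\sigma)$ or if $g$ has just changed. It is finite because $g$ settles. At time $t=g(x)$, either $g(x|t)=t$ or $g$ will change later. In both cases $\tau'(x)\ge g(x)$, and (1) follows.

**Step 2. A time that is long enough.** Fix a rational $\epsilon\in(0,1)$. Call $N$ *short* if $P(\tau>N)\ge\epsilon$. The short numbers form a finite, possibly empty, initial segment of $\mathbb N$.

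Iterate Step 1 with $\eta=\epsilon/2$ to obtain $\tau=\tau^{(0)},\tau^{(1)},\dots$. If $N$ is short, (1) gives by induction
$$P(\tau^{(j)}\le N)\le(1-\epsilon)(1-\epsilon/2)^j .$$
Take $r=\lceil2/\epsilon^2\rceil$, so that $(1-\epsilon/2)^r\le\epsilon$. Applying the bound to the largest short number, if there is one, we find
$$P\{x:\tau^{(r)}(x)\text{ is short}\}\le\epsilon.\tag{4}$$

**Step 3. Events of finite length.** We use the following theorem of Jones et al. (1998), as stated in Neri (2025, Theorem 2.15). Let $u_n$ be the averages of a stationary sequence with values in $[0,1]$. The probability that there are $i_1<j_1\le i_2<\dots\le i_J<j_J$ with $|u_{i_l}-u_{j_l}|\ge\epsilon$ for all $l$ is at most $C_0/(\epsilon\sqrt J)$. Here $C_0$ is an absolute constant, which we take to be an integer.

Let $E$ be an event decided primitive recursively by the first $N$ entries, and let $\gamma>0$ be rational. Track the frequencies $\frac1n\#\{i<n:S^ix\in E\}$ within $\epsilon$ as they become available, outputting $0$ until the first one is. Allow only $J=\lceil(C_0/\epsilon\gamma)^2\rceil$ replacements.

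The held value settles on every path. With probability at least $1-\gamma$ the allowance is not exhausted. The final value is then within $\epsilon$ of all later frequencies, and so, almost surely, of $P(E)$.

**Step 4. One precision.** Write $\Phi(f)=\int_0^1\psi(P(f>s))\,ds$, and let the integer $K\ge1$ be a Lipschitz constant for $\psi$. By Fubini's theorem,
$$|\Phi(f)-\Phi(f')|\le K\int|f-f'|\,dP$$
for measurable $f,f'$ with values in $[0,1]$.

Let $\epsilon=1/q$ with $q\ge2$ an integer. Track $L_t$ within $\epsilon$, and let $A$ ring at time $0$ and at each replacement. This alarm is finite, and $\tau(x)\le N$ implies $|L_N(x)-L_\infty(x)|\le2\epsilon$.

Put $f_N=\epsilon\lfloor L_N/\epsilon\rfloor$. If $N$ is not short, then $\int|f_N-L_\infty|\,dP\le4\epsilon$. Also,
$$\Phi(f_N)=\epsilon\sum_{i=1}^q\psi\big(P(L_N\ge i\epsilon)\big).$$
Let $a_{N,i}$ be the estimate from Step 3 for the event $\{L_N\ge i\epsilon\}$, with $\gamma=\epsilon^22^{-N-1}$. With probability at least $1-\epsilon$, these estimates are accurate within $\epsilon$ for all $N$ and $i$ simultaneously. Define
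$$b_\epsilon(\sigma)=\epsilon\sum_{i=1}^q\psi\big(a_{N,i}(\sigma)\big),\qquad\text{where }N=\tau^{(r)}(\sigma).$$
This function settles on every path. By (4),
$$P\big\{|b_\epsilon-\Phi(L_\infty)|\le5K\epsilon\big\}\ge1-2\epsilon.\tag{5}$$

**Step 5. All precisions.** Choose an integer $q\ge\max(2,4/\delta)$ and put $\epsilon_j=2^{-j}/q$. Let $h_0=b_{\epsilon_0}$. Let $h_{j+1}(\sigma)$ be the point nearest to $b_{\epsilon_{j+1}}(\sigma)$ among those within $8K\epsilon_j$ of $h_j(\sigma)$. All these values lie in $[0,1]$. Define
$$M(\sigma)=h_{|\sigma|}(\sigma).$$

Each $h_j$ settles, and $|M_t(x)-h_j(x|t)|\le16K\epsilon_j$ for $t\ge j$. So $M$ converges on every path.

With probability at least $1-\sum_j2\epsilon_j\ge1-\delta$, the event in (5) holds for every $\epsilon_j$. Consecutive final values $b_{\epsilon_j}(x)$ then differ by less than $8K\epsilon_j$. Hence $h_j(x)=b_{\epsilon_j}(x)$ for all $j$, and $M_\infty(x)=\Phi(L_\infty)$.

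**Step 6. The derivation in $\mathsf{ACA}_0$.** Whether $\sigma\in A'$ is computed from the finite table listing the contiguous subwords of $\sigma$ that lie in $A$. So the iterated alarms are primitive recursive uniformly in $\epsilon$ and the number of iterations, and $M$ is a learner.

The proof of convergence used no probability. To formalize it, fix $X$ and $\epsilon$. Every shift of $X$ exists, so the hypothesis implies that $\tau^{(0)}$ settles on every shift. The statement "$\tau^{(j)}$ settles on $S^iX$ for every $i$" is arithmetical in $X$, and Step 1 carries it from $j$ to $j+1$. Arithmetical induction proves it for all $j$.

This argument and those in Steps 3 to 5 use two further facts. A nonincreasing sequence of natural numbers settles, and finitely many sequences that settle do so by a common time. Both are provable in $\mathsf{ACA}_0$. ∎

### A lemma on counting domains

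The upper bounds in Theorems 2 to 4 share one argument.

Fix $m\ge2$ and a primitive recursive family $W$ of finite sets of positive integers, closed under subsets. Let $\mathrm{WF}(W)$ say that no infinite set has all its finite subsets in $W$. A probability vector $p$ is *admissible* if it is rational and its support belongs to $W$. Its target is
$$\alpha(p)=\big(|\operatorname{supp}p|\bmod m\big)/m .$$

Fix also a stationary Markov chain with rational probabilities on the two states *silent* and *speaking*. The chain that always speaks is allowed. The process $P_p$ draws i.i.d. observations from $p$, independently of the chain, and replaces them by $0$ at silent times.

Let $C$ be a finite union of cylinders given by records of a common length $t_0\ge0$ whose observations are all $0$. The set of all paths is the case $t_0=0$. The number $b=P_p(C)$ does not depend on $p$.

**Lemma 1.** *Let $L$ be a learner and let $\eta\in(0,1)$ be rational. Suppose that for every admissible $p$,*
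$$P_p\big(C\cap\{L_t\to\alpha(p)\}\big)>b/m+\eta .$$
*Then there is a true arithmetical sentence $\phi$ such that*
$$\mathsf{ACA}_0+\phi\vdash\big(\forall X\in C\ \mathrm{Conv}_L(X)\big)\to\mathrm{WF}(W).$$

*Proof.* Put $B(t,p)=C\cap\{|L_t-\alpha(p)|<1/(4m)\}$. Let $\phi$ say that, for every admissible $p$, there are arbitrarily large $t$ with $P_p(B(t,p))>b/m+\eta$. These probabilities are computable rationals, so $\phi$ is arithmetical. It is true by Fatou's lemma.

Argue in $\mathsf{ACA}_0+\phi$, and suppose that $\{w_1<w_2<\cdots\}$ refutes $\mathrm{WF}(W)$. Let $p_1$ be the point mass at $w_1$. Given $p_n$, take the least $t_n>t_{n-1}$ such that $B_n:=B(t_n,p_n)$ has $P_{p_n}$-probability above $b/m+\eta$. Then put
$$p_{n+1}=(1-\lambda_n)p_n+\lambda_n\mathbf 1_{w_{n+1}},\qquad\lambda_n=\eta2^{-n-1}/t_n .$$
Each $p_n$ is admissible, and its support has $n$ elements.

The limit $p$ is within $\eta/(2t_n)$ of $p_n$ in total variation. Let $Q$ be the process built from $p$ and the same chain. Since $B_n$ depends on $t_n$ entries, $Q(B_n)>b/m+\eta/2$.

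Let $D_i$ be the set of paths in at least two of $B_{im+1},\dots,B_{im+m}$. The indicators of these $m$ sets sum to at most $\mathbf 1_C+m\mathbf 1_{D_i}$. So $Q(D_i)>\eta/2$. The $m$ targets involved are distinct. Hence, on $D_i$, two outputs of $L$ after time $im$ differ by more than $1/(2m)$.

It remains to find a path in infinitely many $D_i$. This is a known consequence of arithmetical comprehension (compare Avigad et al., 2012), and we include the argument. For each $n$, choose a finite union $U_n=D_n\cup\dots\cup D_{n'}$ such that increasing $n'$ adds probability at most $\eta2^{-n-4}$. For $k\le n$ we have $Q(U_n\setminus U_k)\le\eta2^{-k-4}$, so
$$Q(U_0\cap\dots\cap U_n)>3\eta/8 .$$
Choose bounds $\beta_i$ with $Q(o_i>\beta_i)\le\eta2^{-i-4}$. These probabilities sum to at most $\eta/8$, so each finite intersection contains a path obeying all the bounds. König's lemma gives a path in every $U_n$.

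Only events of finite length have been measured, and all choices are arithmetical, so the argument holds in $\mathsf{ACA}_0$. The resulting path lies in $C$, and $L$ diverges on it. ∎

### Proof of Theorem 2

**Step 1. From one learner to $m$ candidates.** Suppose $\kappa^0_T(\mathcal D)>1/(m+1)$, where $m\ge1$. Choose $L$ assured outright and a rational $\eta\in(0,1/(m+1))$ such that
$$P(L_\infty=\alpha(P))\ge\frac1{m+1}+2\eta\qquad\text{for all }P\in\mathcal D .$$
For $1\le j\le m$, let $\psi_j$ be $0$ up to $j/(m+1)-\eta$, be $1$ from $j/(m+1)+\eta$ on, and be linear in between. Let $M^j$ be the learner of Theorem 1 for $L$, $\psi_j$ and $\delta$. It is assured outright in $T$.

Fix $P$, write $\alpha=\alpha(P)$, and put $a=P(L_\infty>\alpha)$ and $a'=P(L_\infty\ge\alpha)$. The interval $[a+\eta,a'-\eta]$ lies in $(0,1)$ and has length at least $1/(m+1)$. So it contains $j/(m+1)$ for some $1\le j\le m$.

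For this $j$, the value $\psi_j(P(L_\infty>s))$ is $1$ when $s<\alpha$ and $0$ when $s\ge\alpha$. Its integral is $\alpha$. Thus $M^j_\infty=\alpha$ with probability at least $1-\delta$.

**Step 2. Choosing a candidate.** Use the first $\ell$ odd-numbered coins to choose $j$, giving each value probability at least $1/m-2^{-\ell}$. Run $M^j$ on the path whose $i$-th entry consists of observation $i$ and coin $2i$. That path has law $P$ and is independent of $j$.

The resulting learner is assured outright. It is correct with probability at least $(1/m-2^{-\ell})(1-\delta)$. Hence $\kappa^0_T(\mathcal D)\ge1/m$, which proves the first assertion. The two consequences follow from Proposition 2.

**Step 3. Every value occurs.** A domain with one process has reliability $1$ if its target is $0$. For $m\ge2$, let $W$ consist of all finite subsets of an infinite primitive recursive alphabet. Take the domain of all admissible $p$, with the chain that always speaks.

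Guessing gives outright reliability at least $1/m$. A larger value would, by Lemma 1, let a true theory prove the false sentence $\mathrm{WF}(W)$. So the outright reliability is $1/m$ in every system, and by Proposition 2 so is the reliability. The union of these domains over all $m$, on disjoint alphabets, has reliability $0$. ∎

### Proof of Theorem 3

**Step 1. The domain.** We use the normal form for $\Pi^1_1$ formulas (Simpson, 2009, Section V.1; Walsh, 2022, Theorem 3.1). For each such formula $\pi(k)$ there is a primitive recursive family of linear orders $\prec_k$ such that $\mathsf{ACA}_0$ proves: for all $k$, $\pi(k)$ holds if and only if $\prec_k$ is well-founded.

Let $\pi(k)$ say that if $k$ codes a $T$-proof of a $\Pi^1_1$ sentence, then that sentence is true. Then $T$ proves each individual $\prec_k$ well-founded. Over $\mathsf{ACA}_0$, the statement that all of them are well-founded is equivalent to $\mathrm{RFN}(T)$.

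Code pairs by positive integers. Let $W$ consist of the empty set and the sets
$$\{\langle k,a_1\rangle,\dots,\langle k,a_n\rangle\}\quad\text{with}\quad a_1<\dots<a_n\quad\text{and}\quad a_1\succ_k\dots\succ_k a_n .$$
Every infinite descending sequence has a numerically increasing subsequence. So $\mathsf{ACA}_0\vdash\mathrm{WF}(W)\leftrightarrow\mathrm{RFN}(T)$.

Choose $m\ge2$ and a rational $s\in(0,1)$ with
$$s(1-1/m)=1/c-1.\tag{6}$$
This is possible because $1/2<c<1$. For rational $\rho\in(0,1)$, consider the stationary chain that redraws its state with probability $\rho$ at each step, choosing silence with probability $s$.

Let $\mathcal D$ contain $P_p$, with target $\alpha(p)$, for every such chain and every admissible $p$. Let it also contain the permanently silent process, with target $0$. All these processes are mixing, and hence ergodic.

**Step 2. The lower bounds.** Let $F$ be the set of nonzero observations recorded so far. The *counting learner* outputs $(|F|\bmod m)/m$ if $F\in W$, and $0$ otherwise. It is almost surely correct throughout $\mathcal D$.

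It can diverge only if $F$ grows forever inside $W$. So it is assured outright in $T^+$, and $\kappa^0_{T^+}(\mathcal D)=1$. It is assured in $T$ once any $\langle k,a\rangle$ is recorded, because only $\prec_k$ then matters.

Modify it as follows. If the first observation is $0$, then with probability $c$ the learner gives up counting. In that case it outputs $0$ until the source speaks, and thereafter keeps one uniform guess from $\{0,1/m,\dots,(m-1)/m\}$. These random choices can be approximated arbitrarily well with finitely many coins. A learner that has given up is assured once those coins are recorded.

Up to this approximation, the learner succeeds with probability at least $c$ on the silent process. On every other process it succeeds with probability $1-sc(1-1/m)$, which is $c$ by (6). So $\kappa_T(\mathcal D)\ge c$.

**Step 3. The upper bound.** We force an early commitment, as in the diagonal arguments for probabilistic finite learning (see Ambainis, 2005). Suppose that $L$ is correct and assured with probability above a rational $c'>c$ throughout $\mathcal D$.

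For some $t_0$, the silent records of length $t_0$ that yield assurance have total probability above $c'$ under the silent process. Let $C$ be the union of their cylinders. There are finitely many of them, so
$$T\vdash\forall X\in C\ \mathrm{Conv}_L(X).$$

As $\rho\to0$, the probability of silence at the first $t_0$ times tends to $s$. Fix $\rho$ so small that $b=P_p(C)>sc'$. By (6), for every admissible $p$,
$$P_p\big(C\cap\{L_t\to\alpha(p)\}\big)>c'+b-1>\frac bm+\Big(\frac{c'}c-1\Big).$$

Lemma 1 gives a true arithmetical $\phi$ with $T+\phi\vdash\mathrm{RFN}(T)$. From $\phi$ and reflection it follows that $T$ does not prove $\neg\phi$. So the true, recursively axiomatized theory $T+\phi$ proves its own consistency. This contradicts Gödel's second incompleteness theorem. ∎

### Proof of Theorem 4

**Step 1. The strong systems.** Let the learner count the minimal trees in its record and output the corresponding target, ignoring any observation $0$. The minimal trees change only when a tree arrives in which no earlier tree embeds. Infinitely many changes would contradict Kruskal's theorem, so the learner is assured outright in any system that proves it.

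Almost surely, only members of the support appear and every minimal member eventually does. From then on the count is correct.

**Step 2. Beating the guess yields Kruskal's theorem.** Let $|T|<\vartheta\Omega^\omega$. Guessing gives $\kappa^0_T(\mathcal K_m)\ge1/m$. Suppose that $\kappa_T(\mathcal K_m)>1/m$. Then $\kappa^0_{T^+}(\mathcal K_m)>1/m$ by Proposition 2.

Let $W$ be the family of finite antichains of trees. With the chain that always speaks, its counting domain is part of $\mathcal K_m$, with the same targets. By Lemma 1, $T^++\phi\vdash\mathrm{WF}(W)$ for some true arithmetical $\phi$.

In $\mathsf{ACA}_0$, the sentence $\mathrm{WF}(W)$ implies Kruskal's theorem. Indeed, a counterexample has no repeated term, so it has a subsequence of strictly increasing sizes. That subsequence is an infinite antichain.

**Step 3. The contradiction.** We use three published facts.

- Over $\mathsf{ACA}_0$, Kruskal's theorem implies that the standard ordering of type $\vartheta\Omega^\omega$ is well-founded (Rathjen and Weiermann, 1993).
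- The system $U=\mathsf{ACA}_0+\Pi^1_2\text{-}\mathsf{BI}$ has ordinal $\vartheta\Omega^\omega$ (Rathjen and Weiermann, 1993).
- Adding a true $\Sigma^1_1$ sentence to a system does not change its ordinal (Kreisel; see Walsh, 2022, Theorem 1.2).

Since $|T|<|U|$, the system $U$ proves the well-foundedness of a primitive recursive order of type greater than $|T|$. Every order $\prec_k$ from the proof of Theorem 3 embeds in it. Following the use of embeddings in Walsh (2022), let $\chi$ assert that a sequence of such embeddings exists. This is a true $\Sigma^1_1$ sentence, and $U+\chi\vdash\mathrm{RFN}(T)$.

By Step 2, $U+\chi+\phi$ proves Kruskal's theorem. It therefore proves the well-foundedness of an order of type $\vartheta\Omega^\omega+1$. But its ordinal is $|U|=\vartheta\Omega^\omega$, a contradiction. ∎

## Appendix B. Further Remarks

**Remark 1 (No bound on fluctuations).** The learner $M$ of Theorem 1 cannot in general obey a universal bound on fluctuations, like that in Step 3 of its proof. Take $L$ to be the learner that counts minimal trees for $\mathcal K_2$, take $\psi$ to be the identity, and take $\delta=1/6$. Then $M$ is correct with probability at least $5/6$ throughout $\mathcal K_2$.

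Suppose that, for some $J$, it made fewer than $J$ jumps of size at least $1/8$ with probability at least $5/6$ under every source. We could track it within $1/8$, stop after $J$ replacements, and round to $\{0,1/2\}$. The result would be assured outright in $\mathsf{ACA}_0$ and correct with probability at least $2/3$. This contradicts Theorem 4.

**Remark 2 (A nearly complete corpus).** Let the observations code sentences, and let an alarm ring until time $o_0$, so that $\tau=o_0$. Step 2 of the proof of Theorem 1 gives a machine that provably settles on a finite set of sentences, whatever it reads. Under every ergodic source, with probability at least $1-\epsilon$, this set carries all but $\epsilon$ of the source's probability. The language itself may be infinite.

**Remark 3 (What is left).** Theorem 3 uses long silences, and these depend on the memory of the source. We have not determined what happens without such memory.

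**Open Problem 1.** For a fixed system $T$, find the set of values of $\kappa_T(\mathcal D)$ as $\mathcal D$ ranges over i.i.d. domains.
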